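# A threshold at four resources for the integrality gap and additive approximability of resource loading

Claude

*Autonomous unpublished manuscript*

## Abstract

We study resource loading with independent, non-preemptive, variable-intensity orders and a fixed number $K$ of resources. Let $n$ be the number of orders, $H$ the number of periods, $\sigma$ the unit cost of overtime, and $u$ the largest per-period limit on one order's use of one resource. Put $\theta_K=\max\{0,(K-4)/(2K-2)\}$. We round the execution-interval relaxation of Song, Kis and Leus, with all their cuts included, in expected polynomial time. The expected cost of the resulting plan exceeds the relaxation bound by at most $\sigma uH\min\{n,H\}^{\theta_K}$ times a polylogarithmic factor in $nH$. With up to four resources, the average loss per period is thus $\sigma u$ times a polylogarithmic factor. For every $K\ge5$ the exponent is best possible: the integrality gap attains it, and no polynomial-time algorithm has a smaller one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a low-rank approximation theorem for line segments that are rarely crossed by a family of hyperplanes.

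**Keywords:** capacity planning, integrality gap, LP rounding, hardness of approximation

## 1 Introduction

In the resource loading problem (RLP) with $K$ resources, $n$ independent orders are planned over periods $t=1,\dots,H$. Period $t$ has a regular capacity vector $C_t\in\mathbb Q_+^K$. Order $j$ has a work content $p_j\in\mathbb Q_+^K$, a release period $r_j$, a due period $d_j$, a tardiness weight $w_j$, and intensity bounds $0<LB_j\le UB_j\le1$.

A plan gives each order an interval of periods $I_j\subseteq\{r_j,\dots,H\}$ and intensities $y_{jt}$. These lie in $[LB_j,UB_j]$ on $I_j$, vanish elsewhere, and sum to one. The cost of the plan is
$$\sum_j w_j(\max I_j-d_j)_+ +\sigma\sum_t\Big\|\Big(\sum_j y_{jt}p_j-C_t\Big)_+\Big\|_1 .$$
We assume that a plan exists, denote the minimum cost by $\mathrm{OPT}$, and put $u=\max_jUB_j\|p_j\|_\infty$. Throughout, $K$ is fixed and the input lists the capacities period by period.

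Song, Kis and Leus [17] treat $K=1$. They introduce a formulation with one binary variable per order and interval, and find cuts that describe the convex hull for each single order. The cuts do not involve the resources, so they apply for every $K$. Let $\mathrm{LP}$ be the value of the relaxation with all these cuts. Without them, the gap can be linear in $n$ even on a horizon of three periods.

**Example 1.** Let $K=1$, $H=3$, $\sigma=1$ and $(C_1,C_2,C_3)=n(1/2,1/3,1/6)$. Every order has $p_j=r_j=1$, $d_j=3$, $LB_j=1/3$ and $UB_j=1/2$. The relaxation without cuts has value zero: put weight $1/2$ on each of $\{1,2\}$ and $\{1,2,3\}$, and use intensities $(1/2,1/3,1/6)$. Every plan, however, has $y_{j1}\le y_{j2}$ for all $j$, and so costs at least $n/12$.

The experiments in [17] show that the cuts are very effective. We ask how much of the gap can remain once every order has been convexified, and whether another efficient method can do better. The answers are governed by
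$$\theta=\theta_K=\max\Big\{0,\ \frac12-\frac{3}{2(K-1)}\Big\},\qquad \theta_1=0 .$$
This exponent is $0$ for $K\le4$, and equals $1/8,\ 1/5,\ 1/4$ for $K=5,6,7$. We prove three results.

- A plan of expected cost at most $\mathrm{LP}+\sigma uH\min\{n,H\}^{\theta}\operatorname{polylog}(nH)$ can be found in expected polynomial time (Theorem 2).
- For $K\ge5$, there are arbitrarily large instances on which $\mathrm{OPT}-\mathrm{LP}$ matches this error up to logarithmic factors (Theorem 3).
- For $K\ge5$, no polynomial-time algorithm achieves a smaller exponent, even relative to $\mathrm{OPT}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

Letting one intensity govern several resources is standard in rough-cut capacity planning. Hans [10], Kis [11] and Gademann and Schutten [7] give exact and heuristic methods for preemptive versions. Talla Nobibon et al. [18] prove strong NP-hardness of non-preemptive resource loading. The best earlier additive guarantee that we know for the multi-resource problem is the generic one. A Shapley–Folkman argument [1] leaves $O(\min\{n,H\})$ fractional orders, and rounding these independently gives the exponent $1/2$ for every $K$.

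Several of our tools come from other areas.

- Rounding by optimizing a random linear objective is due to Eldan and Singh [6], following Rothvoss [15]. We also use Maurey's sampling argument [13].
- Lemma 1 is a higher-dimensional form of the high–low inequality, which goes back to Roth [14] and Guth, Solomon and Wang [9]. We follow the formulation of Cohen, Pohoata and Zakharov [5].
- Amplifying NP-hardness through a matrix with large singular values follows Charikar, Newman and Nikolov [4].

The exponent has a counterpart in convex geometry. The optimal error in approximating zonoids in $\mathbb R^{m+1}$ by sums of $N$ segments is of order $N^{-1/2-3/(2m)}$ [3, 12, 16]. Resource prices range over $K$ dimensions, which would suggest $m=K$. Our main technical result, Theorem 1, shows that the freedom to readjust intensities removes one dimension.

Section 2 describes the relaxation, and Section 3 proves the low-rank approximation theorem. Section 4 gives the rounding algorithm and Section 5 the lower bounds. Section 6 concludes.

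## 2 The execution-interval relaxation

An *option* $o=(j,I)$ is an order together with a feasible interval for it. Let $P_o$ be the polytope of feasible intensity vectors with that interval. Let $p_o=p_j$, and let $c_o$ be the tardiness cost of the option. An *assignment* is a vector $a\ge0$ whose entries sum to one over the options of each order. Define
$$\Omega(a)=\min_{y^o\in P_o}\sum_t\Big\|\Big(\sum_oa_oy^o_tp_o-C_t\Big)_+\Big\|_1,\qquad \Phi(a)=\sum_oc_oa_o+\sigma\Omega(a).\tag{1}$$

In the variables $a_o$ and $a_oy^o$, minimizing $\Phi$ is a linear program of polynomial size, namely the disjunctive formulation of Balas [2]. By [17, Lemma 1 and Theorem 1], its value is $\mathrm{LP}$. For integral $a$, the value $\Phi(a)$ is the cost of a best plan with the chosen intervals. Feasibility forces $UB_j\ge1/H$, so
$$|\Omega(a)-\Omega(a')|\le KuH\|a-a'\|_1.\tag{2}$$

Adding unused resources changes nothing, so we assume $K\ge4$ from now on. We write $A\lesssim B$ or $A=O(B)$ for bounds whose constant depends only on $K$. We write $\widetilde O(B)$ for a quantity bounded by $L^CB$, where $C$ depends only on $K$ and $L\ge2$ is a logarithmic parameter specified below.

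## 3 A low-rank approximation theorem

A *configuration* consists of two finite weighted families. The *rows* are affine functions $\varphi(x)=q\cdot x+c$ on $\mathbb R^K$, with weights $\nu$. The *columns* are pairs $(x,d)\in\mathbb R^K\times\mathbb R^K$, with weights $\mu$. They define two matrices,
$$X=\varphi(x),\qquad Y=q\cdot d.$$
Masses of sets of entries, and integrals over entries, refer to $\nu\times\mu$. An entry is *crossing* if $|X|\le4|Y|$, and $\Gamma$ is the set of crossing entries. Outside $\Gamma$,
$$|\varphi(x+td)-X|<|X|/2\qquad\text{for }|t|\le2.\tag{3}$$

We approximate the entrywise product $Y\operatorname{sgn}X$ by a matrix of low rank. On a submatrix where $\operatorname{sgn}X$ depends only on the row, or only on the column, this product has rank at most $K$. Throughout this section, $r$ is a real number with $1\le r\le2^L$.

### 3.1 Incidence estimates

Call a configuration *standard* if $\mu$ and $\nu$ have total mass at most one, all $x$ lie in $[-1,1]^K$, and all rows satisfy $q_K=1$, $\|q\|_\infty=1$ and $|c|\le K$. We then identify a row with the point $(q_1,\dots,q_{K-1},c)\in\mathbb R^K$, and locate a column at $x$. The letter $R$ denotes a power of two. We write $\mu[R]$ and $\nu[R]$ for the largest mass of a dyadic cube of side $R$.

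A *wave* is a Schwartz function on $\mathbb R$ whose Fourier transform is supported in $1/2\le|\lambda|\le2$. Each Schwartz seminorm of the functions $f,f_0,f_R$ below is bounded uniformly.

Fix an even, positive Schwartz function $k$ with $\int k=1$ and $\hat k$ supported in $[-1/2,1/2]$. For example, convolve the square of a suitable band-limited function with a Gaussian. Put $k_t=t^{-1}k(\cdot/t)$. Also fix a smooth even $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then
$$1=\chi(2\lambda)+\sum_{R\le1}\big(\chi(R\lambda)-\chi(2R\lambda)\big).\tag{4}$$

**Lemma 1.** *Let $\nu$ be as in a standard configuration, and let $\mu$ be a measure of mass at most one on $[-3,3]^K$. If $f$ is a wave, $R\le1$ and $|h|\le1$, then*
$$\int\Big|\int h(\varphi)f(\varphi(x)/R)\,d\nu(\varphi)\Big|\,d\mu(x)\lesssim R^{-(K-1)/2}\sqrt{\mu[R]\,\nu[R]}.$$

*Proof.* Write $x=(x',x_K)$ and $W(x')=\prod_{i<K}k(x_i)$. Let $F(x)$ be $W(x')$ times the inner integral. The frequencies of $F$ are $O(1/R)$, so $F=F*\psi_R$, where $\psi_R=R^{-K}\psi(\cdot/R)$ for a fixed Schwartz function $\psi$. Cauchy–Schwarz gives $|F|^2\lesssim|F|^2*|\psi_R|$. Hence
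$$\int|F|^2d\mu\lesssim R^{-K}\mu[R]\,\|F\|_2^2 .$$

Expand $\|F\|_2^2$ over pairs of rows, and consider a pair whose parameters differ by $(q',c')$. After integration over $x_K$, its contribution, apart from the weights and the values of $h$, is
$$R\int W(x')^2f^*\big((q'\cdot x'+c')/R\big)\,dx'.$$
Here $f^*$ is the autocorrelation of $f$, which is again a wave. The frequencies of $W^2$ lie in $[-1,1]^{K-1}$, so this expression vanishes unless $\|q'\|_\infty\le2R$. In that case it is $O(R(1+|c'|/R)^{-2})$. Therefore $\|F\|_2^2\lesssim R\,\nu[R]$. Since $W\gtrsim1$ on the support of $\mu$, Cauchy–Schwarz completes the proof. □

**Lemma 2.** *In a standard configuration, for $0<t\le1$,*
$$\operatorname{mass}\{|X|\le2Kt\}\lesssim t\Big(1+\sum_{t<R\le1}\min\Big\{R^{-1},\ R^{-(K+1)/2}\sqrt{\mu[R]\nu[R]}\Big\}\Big).$$

*Proof.* The left side is $O(t\int k_t(X))$. Multiplying $\hat k(t\lambda)$ by (4) gives $k_t=f_0+\sum_{t<R\le1}R^{-1}f_R(\cdot/R)$, where $f_0$ is Schwartz and the $f_R$ are waves. Bound each term either by its supremum or by Lemma 1. □

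### 3.2 Well-spread configurations

Let $\tau$ be the smallest power of two with $\tau^{K-1}\ge1/r$. Thus $\tau^3$ is of order $r^{-3/(K-1)}$.

**Lemma 3.** *Suppose a standard configuration satisfies $\mu[R],\nu[R]\le(L^4R)^{K-1}$ for $\tau\le R\le1$. Then some matrix $Z$ of rank $O(L^2r)$ satisfies*
$$\int(Y\operatorname{sgn}X-Z)^2=\widetilde O\Big(\tau^3+\int_\Gamma\big(Y^2+r^{-1/K}|Y|\big)\Big).$$

*Proof.* Put $\gamma=\tau^{2(K-1)/(K+1)}\le\tau$. For $\gamma\le R\le1$ we have $\max\{R,\tau\}^{K-1}\le R^{(K+1)/2}$. Lemma 2 therefore gives
$$\operatorname{mass}\{|X|\le2Kt\}=\widetilde O(t)\qquad\text{for all }t\ge\gamma.\tag{5}$$

*Construction of $Z$.* On columns with $\|d\|_\infty\le\tau^2$, set $Z=0$. Their error is $O(\tau^4)$.

For any other column, choose $i$ with $|d_i|=\|d\|_\infty$, and let $\ell$ be the largest power of two not exceeding $\min\{1,|d_i|\}$. There are $O(L)$ classes $(i,\ell)$, which we treat separately. Put $e=\ell d/|d_i|$, and choose $z=x+te$ with $0\le t\le1$ and $z_i\in\ell\mathbb Z$. The *three points* $z-e,\ z,\ z+e$ of the column lie in
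$$\Sigma=\{x\in[-3,3]^K:\ x_i\in\ell\mathbb Z\}.$$

Mark a dyadic cube of side $\delta\in[\tau,1]$ if it meets $\Sigma$ and at least one of the following holds:

(a) $\delta^{K-1}\max\{\ell,\delta\}\ge\tau^{K-1}$;

(b) the columns of the class that have one of their three points in the cube have mass at least $\tau^{K-1}$.

Only $O(\delta^{1-K}/\max\{\ell,\delta\})$ cubes of side $\delta$ meet $\Sigma$, and at most $3r$ satisfy (b). So $O(r)$ cubes of each side are marked. All unit cubes meeting $\Sigma$ are marked.

Assign each column to a smallest marked cube containing one of its three points. Set $Z=Y\operatorname{sgn}\varphi(x_0)$, where $x_0$ is the center of that cube. Each cube contributes rank at most $K$, so the total rank is $O(L^2r)$.

*Reduction to one scale.* The error on $\Gamma$ is at most $4\int_\Gamma Y^2$. Fix a class and a side $\delta$, and from now on restrict attention to the columns assigned to cubes of that side. By (3), a non-crossing entry can be wrong only if $|X|\le K\delta$. It suffices to bound
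$$E=\int_{\Gamma^c\cap\{|X|\le K\delta\}}Y^2 .$$
If $\delta=\tau$, then $E=\widetilde O(\tau^3)$ by (5).

Suppose that $\delta>\tau$, and put $\ell_*=\max\{\ell,\delta\}$. The cubes of side $\delta/2$ containing the three points are unmarked. Failure of (a) gives $\ell<1$ and $\delta^{K-1}\ell_*\lesssim\tau^{K-1}$. Consequently
$$|Y|/2\le|q\cdot e|\le|Y|,\qquad \delta\lesssim r^{-1/K},\qquad \delta^3\ell_*\lesssim\tau^3,\qquad\delta\gamma^2\lesssim\tau^3.\tag{6}$$
The last inequality uses $\frac{K-1}{K}+\frac{4(K-1)}{K+1}\ge3$, which holds for $K\ge4$.

Let $\mu'$ be the image of the column weights under any one of the three points. Failure of (b), together with a count of the cubes meeting $\Sigma$, gives
$$\mu'[R]\lesssim\begin{cases}\tau^{K-1},&R\le\delta,\\ \tau^{K-1}(R/\delta)^{K-1}\max\{1,R/\ell_*\},&R\ge\delta.\end{cases}\tag{7}$$

*Second differences.* For a function $g$ on $\mathbb R$, put
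$$\Delta g=g(\varphi(z+e))-2g(\varphi(z))+g(\varphi(z-e)).$$
If $g$ is smooth, then
$$\Delta g=(q\cdot e)^2\int_{-1}^1(1-|t|)\,g''(\varphi(z+te))\,dt.\tag{8}$$
Let $A_0(x)=|x|$ and $A_t=A_0*k_t$. Since $A_\delta''=2k_\delta>0$, relations (3), (6) and (8) give
$$E\lesssim\delta\int\Delta A_\delta=\delta\int\Delta A_0+\delta\int\Delta(A_\gamma-A_0)+\delta\int\Delta(A_\delta-A_\gamma).\tag{9}$$

The functions $A_0$ and $A_\gamma-A_0$ are $O(1)$-Lipschitz. Hence crossing entries contribute $O(r^{-1/K}\int_\Gamma|Y|)$ to the first two terms. Outside $\Gamma$ we have $\Delta A_0=0$. Rapid decay of $k$ and (3) also give $|\Delta(A_\gamma-A_0)|\lesssim\gamma(1+|X|/\gamma)^{-2}$ there. By (5) and (6), these entries contribute $\widetilde O(\delta\gamma^2)=\widetilde O(\tau^3)$.

For the last term, the Fourier transform of $A_\delta-A_\gamma$ is $-2\lambda^{-2}(\hat k(\delta\lambda)-\hat k(\gamma\lambda))$. The function $(\hat k(\lambda)-1)/\lambda^2$ is smooth, so (4) yields
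$$A_\delta-A_\gamma=\delta^2f_0+\sum_{\gamma<R\le1}R\min\{1,\delta/R\}^2f_R(\cdot/R),$$
with $f_0$ Schwartz and the $f_R$ waves. The term $f_0$ contributes $O(\delta^3\ell^2)=O(\tau^3)$ to (9).

For $R\le\ell$, apply Lemma 1 at each of the three points. For $R>\ell$, use (8), expand $(q\cdot e)^2$ in coordinates, and apply Lemma 1 to $f_R''$ at the points $z+te$. These points lie within $R$ of $z$, so their distribution also satisfies (7) at scale $R$. In both cases, scale $R$ contributes to (9) at most a constant times
$$B_R=\delta R\min\{1,\delta/R\}^2\min\{1,\ell/R\}^2\,R^{-(K-1)/2}\sqrt{\mu'[R]\nu[R]},$$
with $\mu'[R]$ bounded by (7). We distinguish three ranges.

- If $\gamma<R\le\tau$, then $B_R=\widetilde O(\delta R^{(3-K)/2}\tau^{K-1})=\widetilde O(\delta\gamma^2)$.
- If $\tau\le R\le\delta$, then $B_R=\widetilde O(\delta^2\tau^{(K-1)/2})=\widetilde O\big(\tau^{3/2}(\delta^3\ell_*)^{1/2}\big)$.
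- If $\delta\le R\le1$, then, using $K\ge4$,
$$B_R=\widetilde O\Big(\delta^3(\tau/\delta)^{(K-1)/2}R^{(K-3)/2}\min\{1,\ell_*/R\}^{3/2}\Big)=\widetilde O\big(\tau^{3/2}(\delta^3\ell_*)^{1/2}\big).$$

By (6), all three bounds are $\widetilde O(\tau^3)$. There are $O(L)$ scales $R$, sides $\delta$ and classes, and summing over them proves the lemma. □

### 3.3 General configurations

**Theorem 1.** *For $K\ge4$ there are constants $L_0\ge2$ and $C_0$ with the following property. Let $L\ge L_0$ and $1\le r\le2^L$. For every configuration with $|X|\le b$ whose entries have total mass $M$, some matrix $Z$ of rank at most $L^3r$ satisfies*
$$\int(Y\operatorname{sgn}X-Z)^2\le L^{C_0}\Big(b^2Mr^{-3/(K-1)}+\int_\Gamma\big(Y^2+br^{-1/K}|Y|\big)\Big).$$

*Proof.* We fix $L$ and use induction on $\lfloor r\rfloor$. By scaling, assume that $b=1$ and that $\mu,\nu$ are probability measures.

*Normalization.* Among the points $x$, choose a simplex of maximum volume in their affine hull. Use one vertex as the origin and the edges at that vertex as basis vectors. If necessary, complete the basis with very short vectors. In these coordinates, $x\in[-1,1]^K$ and $\|q\|_\infty\le2$, while $X$ and $Y$ are unchanged.

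Rows with $q=0$, or with no zero in $[-1,1]^K$, are represented exactly with rank at most $K$. Split the other rows into $K$ groups according to an index $i$ with $|q_i|=\|q\|_\infty$. Divide each row by $q_i$ and multiply its weight by $q_i^2/4$. After a permutation of coordinates, each group is standard.

Undoing this change multiplies squared errors and $\int_\Gamma Y^2$ by four. Four times the new value of $\int_\Gamma|Y|$ is at most twice the old value. It therefore suffices to obtain, for a standard configuration, rank $O(L^2r)$ and error at most
$$L^{C_0}\Big(\frac{1}{4K}r^{-3/(K-1)}+\int_\Gamma\big(Y^2+\tfrac12r^{-1/K}|Y|\big)\Big).\tag{10}$$

*Removing heavy cubes.* Process $R=1,\frac12,\dots,\tau$ in this order. Call a dyadic cube of side $R$ *heavy* if its surviving rows, or its surviving columns, have mass greater than $(L^4R)^{K-1}$. Delete the rows, respectively columns, of the heavy cubes, one cube at a time. Each deletion removes a submatrix. At scale $R$ there are at most $2(L^4R)^{1-K}$ deletions, and there are none unless $L^4R<1$.

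For a column cube with center $x_0$, the sign of $X$ depends only on the row whenever $|\varphi(x_0)|>KR$. For a row cube with center $\varphi_0$, it depends only on the column whenever $|\varphi_0(x)|>KR$. Each removed submatrix therefore splits into a submatrix of rank at most $K$ and a submatrix on which $|X|\le2KR$. To the latter we apply the induction hypothesis with
$$b'=2KR,\qquad r'=r(L^4R)^{K-1}/L^2 .$$
This is allowed because $1\le r'\le r/L^2$. In particular, no deletion occurs when $r<L^2$, which starts the induction. The removed submatrices contribute rank $O(Lr)$ per scale, and so $O(L^2r)$ in total.

When scale $R$ begins, no larger cube is heavy. Apply Lemma 2 to the surviving configuration, using the first term of the minimum at scales above $L^{-8}$ and the second term at the other scales. This shows that the surviving entries with $|X|\le2KR$ have mass $O(L^8R)$. Apart from the factor $L^{C_0}$, the first terms of the inductive bounds at scale $R$ thus sum to
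$$O\big(R^2\cdot L^8R\cdot(r')^{-3/(K-1)}\big)=O\big(L^{-2}r^{-3/(K-1)}\big).$$
Over all scales they sum to $O(L^{-1}r^{-3/(K-1)})$. Also, $b'(r')^{-1/K}=O(L^{-3}r^{-1/K})$.

Lemma 3 applies to the submatrix that survives all deletions. The submatrices are disjoint, so their integrals over $\Gamma$ add. Take $C_0$ larger than the exponent of $L$ in Lemma 3, and $L_0$ sufficiently large. This gives (10). □

## 4 Rounding the relaxation

The cases $\sigma=0$ and $u=0$ are trivial, so we scale to $\sigma=u=1$. Put $L=\max\{L_0,\log_2(4KnH)\}$.

In Sections 4.1 and 4.2, fix an assignment $a$ and profiles $y^o$ attaining (1). Let $\mathcal O=\{o:0<a_o<1\}$, and assume that $N=|\mathcal O|$ satisfies $0<N\le2KH+2$.

### 4.1 Prices with small slack

A *price* is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of vectors in $[0,1]^K$. Define
$$\Lambda_o(\pi)=\sum_ty^o_t\,p_o\cdot\pi_t,\qquad s_o(\pi)=\Lambda_o(\pi)-\min_{y\in P_o}\sum_ty_t\,p_o\cdot\pi_t,\qquad s(\pi)=\sum_{o\in\mathcal O}a_os_o(\pi).$$
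The *slack* $s$ is nonnegative, convex and positively homogeneous. It is the saving that the fractional options could make at price $\pi$ by readjusting their intensities.

Split the interval of each $o\in\mathcal O$ into $O(L)$ dyadic blocks of periods. For a block $D$, let $\mathcal O_D$ be the set of options that have $D$ as a piece. Put $N_D=|\mathcal O_D|$ and $\omega_D=\sum_{o\in\mathcal O_D}a_o$, and consider only blocks with $N_D>0$. Let $V_D(\pi)$ have entries $a_o\sum_{t\in D}y^o_t\,p_o\cdot\pi_t$ for $o\in\mathcal O_D$, and zero otherwise. Then
$$V(\pi):=(a_o\Lambda_o(\pi))_{o\in\mathcal O}=\sum_DV_D(\pi).$$

For $o=(j,I)\in\mathcal O_D$ and $t\in D$, write $y^o_tp_o=LB_jp_o+\lambda_{ot}q_o$, where $q_o=(UB_j-LB_j)p_o\in[0,1]^K$ and $\lambda_{ot}\in[0,1]$. Put $b_o=\sum_{t\in D}\lambda_{ot}$ and $h_{ot}(x)=\lambda_{ot}x_++(1-\lambda_{ot})(-x)_+$. Define
$$G_o(\pi,\alpha)=\sum_{t\in D}h_{ot}(q_o\cdot\pi_t-\alpha)=\sum_{t\in D}\lambda_{ot}\,q_o\cdot\pi_t-\alpha b_o+\sum_{t\in D}(\alpha-q_o\cdot\pi_t)_+ .$$

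For almost every $\alpha$, the derivative in $\alpha$ is $|\{t\in D:q_o\cdot\pi_t<\alpha\}|-b_o$. Hence the $\max\{1,\lceil b_o\rceil\}$-th smallest of the numbers $q_o\cdot\pi_t$ is a minimizer. We denote it by $\alpha_o(\pi)$. By LP duality, the minimum value is the saving obtainable by redistributing the work of $o$ within $D$. Therefore
$$s_D(\pi):=\sum_{o\in\mathcal O_D}a_oG_o(\pi,\alpha_o(\pi))\quad\text{satisfies}\quad\sum_Ds_D(\pi)\le s(\pi).\tag{11}$$

**Lemma 4.** *For an integer $1\le r\le N$ and $S_D\ge0$, the set $\{V_D(\pi):s_D(\pi)\le S_D\}$ can be covered by $\exp(\widetilde O(r))$ balls in $\ell_1$ of radius*
$$\widetilde O\Big(\omega_D|D|\,r^{\theta-1}+\sqrt{\omega_D|D|S_D/r}\Big).$$

*Proof.* Give the options in $\mathcal O_D$ the probabilities $\nu_o=a_o/\omega_D$. Put
$$\bar s=\frac{S_D}{\omega_D|D|},\qquad\eta^2=\bar s+r^{-3/(K-1)},\qquad U(\pi)=\Big(\frac1{|D|}\sum_{t\in D}y^o_t\,p_o\cdot\pi_t\Big)_{o\in\mathcal O_D}.$$
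It suffices to cover the vectors $U(\pi)$ in $L^2(\nu)$ with radius $\widetilde O(\eta/\sqrt r)$. Take a finite set of prices with $s_D\le S_D$ whose images under $U$ are pairwise more than $L^C\eta/\sqrt r$ apart, where $C$ is a large constant. We show that it has $\exp(\widetilde O(r))$ members. A maximal such set then gives the cover.

*Step 1: common thresholds.* Let $\rho=1/\lceil r^{1/K}\rceil$. Record two things about each price.

First, record how many points $\pi_t$, $t\in D$, lie in each cell of a grid of side $\rho$. Second, choose a sample of $r$ of these points whose frequency in every halfspace is within $O(\sqrt{L/r})$ of the true frequency. Such a sample exists by the Vapnik–Chervonenkis theorem [20]. Record it with coordinates rounded to multiples of $1/r$.

There are $\exp(O(Lr))$ records. We may therefore restrict attention to the set $\mathcal P$ of prices with one given record.

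Fix $\pi\in\mathcal P$ and put $\alpha_o=\alpha_o(\pi)$. For $\pi'\in\mathcal P$, put $\alpha'_o=\alpha_o(\pi')$. Equal cell counts imply $|\alpha_o-\alpha_o'|\le K\rho$. Integrate the derivative of $G_o$ from $\alpha'_o$ to $\alpha_o$, for both prices. Replacing the points by the sample changes the result by $\widetilde O(|D|\rho/\sqrt r)$, and rounding the sample changes it by $O(|D|/r)$. Since $G_o(\pi,\alpha_o)\le G_o(\pi,\alpha'_o)$, we obtain
$$G_o(\pi',\alpha_o)\le G_o(\pi',\alpha'_o)+\widetilde O(|D|\rho/\sqrt r).\tag{12}$$

Let $\mathbb E$ average over $o\sim\nu$ and uniformly over $(\pi',t)\in\mathcal P\times D$. Write $h=h_{ot}$, $\lambda=\lambda_{ot}$, and
$$\xi=q_o\cdot\pi_t-\alpha_o,\qquad\xi'=q_o\cdot\pi'_t-\alpha_o,\qquad\xi''=q_o\cdot\pi'_t-\alpha'_o .$$
These three numbers lie in $[-K,K]$. Both $\mathbb Eh(\xi)$ and $\mathbb Eh(\xi'')$ are at most $\bar s$, and (12) gives $\mathbb Eh(\xi')\le\bar s+\widetilde O(\rho/\sqrt r)$. Moreover, $|\xi'-\xi''|\le K\rho$ implies $|\xi'|h(\xi')\le Kh(\xi'')+K\rho h(\xi')$. Thus
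$$\mathbb E\big[(|\xi|+\rho)h(\xi)+(|\xi'|+\rho)h(\xi')\big]=\widetilde O\big(\bar s+r^{-1/2-2/K}\big)=\widetilde O(\eta^2),\tag{13}$$
because $\frac12+\frac2K\ge\frac3{K-1}$ for $K\ge4$.

*Step 2: low rank.* Form a configuration with rows $x\mapsto q_o\cdot x-\alpha_o$ and with one column for each $(\pi',t)$, namely
$$x=(\pi_t+\pi'_t)/2,\qquad d=(\pi'_t-\pi_t)/16 .$$
Then $|X|\le K$, $\xi=X-8Y$ and $\xi'=X+8Y$. Put
$$\beta=\lambda\,\mathbf 1[X\ge-4|Y|]+(1-\lambda)\,\mathbf 1[X\le4|Y|].$$
We have $\beta=1$ on $\Gamma$, and $|\lambda-\frac12(1-\operatorname{sgn}X)|\le\beta\le1$ everywhere.

If $X\ge-4|Y|$, then $\max\{\xi,\xi'\}\ge4|Y|$. If $X\le4|Y|$, then $\min\{\xi,\xi'\}\le-4|Y|$. Hence (13) gives $\mathbb E[\beta(Y^2+\rho|Y|)]=\widetilde O(\eta^2)$. By Theorem 1, the matrix $Y\operatorname{sgn}X$ is within root-mean-square distance $\widetilde O(\eta)$ of a matrix of rank $\widetilde O(r)$. The same is then true of the matrix $\lambda Y$.

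The matrix with columns $v(\pi',t)=(y^o_t\,p_o\cdot(\pi'_t-\pi_t))_o$ differs from $16\lambda Y$ by a matrix of rank at most $K$. By Markov's inequality, there is a subspace $W\subseteq L^2(\nu)$ of dimension $\widetilde O(r)$ such that at least half of the $\pi'\in\mathcal P$ satisfy
$$\frac1{|D|}\sum_{t\in D}\operatorname{dist}(v(\pi',t),W)^2=\widetilde O(\eta^2).$$

*Step 3: counting.* Fix such a $\pi'$. The vector $U(\pi')-U(\pi)$ is the average of $v(\pi',t)$ over $t\in D$. Draw $r$ independent uniform periods. A variance calculation shows that, for some outcome, the sample average approximates the component orthogonal to $W$ within $\widetilde O(\eta/\sqrt r)$.

Record these periods and their vectors $\pi'_t$, rounded to multiples of $1/r$. Also record the component in $W$, which has norm at most $K$, to within $1/r$. There are $\exp(\widetilde O(r))$ records. Each determines $U(\pi')$ to within $\widetilde O(\eta/\sqrt r+1/r)=\widetilde O(\eta/\sqrt r)$. For large $C$, different prices thus have different records. □

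**Proposition 1.** *There is a constant $C_1$ with the following property. Let*
$$S=L^{C_1}H\min\{n,H\}^\theta,\qquad\Pi=\{\pi:s(\pi)\le S\}.$$
*Then $V(\Pi)$ can be covered by at most $e^{N/100}$ balls in $\ell_1$ of radius $S/2$.*

*Proof.* There are $O(H)$ blocks, and
$$\sum_D|D|=O(LH),\qquad\sum_DN_D=O(LN),\qquad\omega_D\le\min\{n,N_D\}.$$
Put $r_D=\lfloor N_D/L^C\rfloor$ for a large constant $C$. If $r_D=0$, then $\|V_D(\pi)\|_1\le KN_D|D|=\widetilde O(|D|)$, and we approximate $V_D(\pi)$ by zero.

For each other block, record the integer $S_D=\lceil s_D(\pi)\rceil\le KnH$ and a ball from Lemma 4 that contains $V_D(\pi)$. The number of joint records is $\exp(\sum_D\widetilde O(r_D))$, with a hidden factor independent of $C$. For large $C$ this is at most $e^{N/100}$.

By (11), $\sum_DS_D\le S+O(H)$. Also, $\omega_DN_D^{\theta-1}\le\omega_D^\theta\lesssim\min\{n,H\}^\theta$. By Cauchy–Schwarz, the radii sum to
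$$\widetilde O\Big(H\min\{n,H\}^\theta+\sqrt{H(S+H)}\Big).$$
The hidden factor does not depend on $C_1$, so the sum is at most $S/2$ when $C_1$ is large. □

### 4.2 One rounding step

Group the fractional options of each order into disjoint pairs $(o,o')$ with $a_o\le a_{o'}$, leaving at most one option per order unpaired. This gives $N'\ge N/3$ pairs. For $\zeta\in[-1/2,1/2]^{N'}$, define $z=z(\zeta)$ by
$$z_o=a_o\zeta_{oo'},\qquad z_{o'}=-a_o\zeta_{oo'},$$
and $z=0$ on unpaired options. Both $a+z$ and $a-z$ are assignments, and both are at least $a/2$. For a sign vector $g$, consider
$$\max\big\{g\cdot\zeta:\ \|\zeta\|_\infty\le\tfrac12,\ \ \Omega(a+z)+\Omega(a-z)\le2\Omega(a)+S\big\}.\tag{14}$$
By Section 2, this is a linear program of polynomial size.

**Lemma 5.** *If $g$ is uniform in $\{-1,1\}^{N'}$, then with probability at least $1/20$ every optimal solution of (14) has $\|\zeta\|_2^2\ge N'/64$.*

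*Proof.* Define $(Bx)_{oo'}=x_o-(a_o/a_{o'})x_{o'}$. The map $B$ does not increase $\ell_1$-norms, and $\sum_oz_o\Lambda_o(\pi)=\zeta\cdot BV(\pi)$. The set $\mathcal C=BV(\Pi)-BV(\Pi)$ is compact, convex and symmetric, and contains $BV(\Pi)$. By Proposition 1, it is covered by at most $e^{0.06N'}$ balls of radius $S$.

We claim that $\zeta$ is feasible in (14) whenever
$$\|\zeta\|_\infty\le\tfrac12\quad\text{and}\quad\zeta\cdot c\le S/2\ \text{ for all }c\in\mathcal C.\tag{15}$$
The minimax theorem and the inequality $a+z\ge a/2$ give
$$\begin{aligned}\Omega(a+z)&=\max_\pi\Big[\sum_o(a_o+z_o)(\Lambda_o(\pi)-s_o(\pi))-\sum_t\pi_t\cdot C_t\Big]\\&\le\Omega(a)+\max_\pi\big[\zeta\cdot BV(\pi)-s(\pi)/2\big].\end{aligned}$$
For $\pi\in\Pi$, the last bracket is at most $S/2$. For $\pi\notin\Pi$, applying (15) to the price $(S/s(\pi))\pi\in\Pi$ shows that the bracket is at most zero. The same argument applies to $-z$, which proves the claim.

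By duality, the maximum of $g\cdot\zeta$ subject to (15) equals
$$\inf\big\{\tfrac12\big(\kappa S+\|g-\kappa c\|_1\big):\ \kappa\ge0,\ c\in\mathcal C\big\}.$$
Suppose this is less than $N'/8$. Then $g$ is within $N'/4$ of the set $(N'/(4S))\,\mathcal C$. Hence it is within $N'/2$ of one of at most $e^{0.06N'}$ fixed points $x$, which we may clip to $[-1,1]^{N'}$.

For such a point, $\|g-x\|_1=N'-g\cdot x$. Hoeffding's inequality gives $\Pr[g\cdot x\ge N'/2]\le e^{-N'/8}$. So the optimum of (14) is less than $N'/8$ with probability at most $e^{-0.065N'}<19/20$. Otherwise, Cauchy–Schwarz gives the stated bound. □

### 4.3 The algorithm

**Theorem 2.** *For every fixed $K\ge1$ there are a constant $C$ and a randomized algorithm, running in expected polynomial time, that finds a plan of expected cost at most*
$$\mathrm{LP}+C\,\sigma uH\min\{n,H\}^{\theta_K}\log^C(2nH).$$
*In particular, the second term bounds $\mathrm{OPT}-\mathrm{LP}$.*

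*Proof.* Solve the relaxation and fix its profiles. Among the assignments with the same $KH$ loads and the same tardiness cost, choose a vertex. It has at most $n+KH+1$ positive entries, and hence at most $2KH+2$ fractional ones.

Let $Q=(2KH+2)^2$. For each order, draw $Q$ independent options according to $a$, and replace $a$ by the empirical frequencies. Expected tardiness cost is unchanged. By (2), $\Omega$ increases by at most $KH$ in expectation. All entries of $a$ are now multiples of $1/Q$.

While $a$ is fractional, perform the following round.

1. Solve (14) for a fresh random sign vector $g$.
2. Round each entry of $z(\zeta)$ away from zero to a multiple of $1/Q$, obtaining $\tilde z$.
3. Replace $a$ by $a+\tilde z$ or by $a-\tilde z$, each with probability $1/2$.

Since $\lceil m/2\rceil\le m$ for positive integers $m$, the result is an assignment. Its entries are multiples of $1/Q$, so all linear programs have polynomial encoding length. No new fractional option appears. Each round preserves expected tardiness cost. By (14) and (2), it increases $\Omega$ by at most $S/2+KH$ in conditional expectation.

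To count rounds, let $\Psi=\sum_{o\in\mathcal O}\ln(1+Qa_o)$. By concavity, no term increases in expectation in step 3. For the first member $o$ of a pair,
$$Q|\tilde z_o|\ge|\zeta_{oo'}|\,(1+Qa_o)/2,$$
so its term decreases in expectation by at least $\zeta_{oo'}^2/8$. Options that leave $\mathcal O$ only decrease $\Psi$ further.

By Lemma 5, the expected decrease per round is at least a constant times $N$, while $\Psi=O(LN)$. Hence $\mathbb E\Psi$ shrinks by a factor $1-c/L$ per round, for some constant $c>0$. As long as $a$ is fractional, $\Psi\ge\ln2$. The expected number of rounds is therefore $O(L^2)$.

The final assignment is integral and satisfies $\mathbb E\Phi(a)\le\mathrm{LP}+O(L^2S)$. Solving (1) once more gives the intensities. □

## 5 Lower bounds

An error of order $\sigma uH$ is unavoidable for every $K$. For even $H$, one order with fixed duration $H/2$ and rate $u$, facing capacity $u/2$, has $\mathrm{LP}=0$ and $\mathrm{OPT}=\sigma uH/4$ when its window is the whole horizon.

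We now take $K\ge5$ and match the exponent $\theta$. In this section $m=K-1$, $G$ is a large integer, $\Xi=\{1,\dots,G\}^m$ and $N=G^m$. Note that $N^\theta=G^{(m-3)/2}$.

### 5.1 A matrix that detects imbalance

Let $\psi(x)=(1-|x|)_+$. Pairs $(v_i,c_i)\in[1,3]^m\times[0,3mG+1]$, for $i=1,\dots,M$, define an $M\times N$ matrix with entries $A_{i\xi}=\psi(v_i\cdot\xi-c_i)$.

**Lemma 6.** *Let $1\le s\le G$. In randomized time polynomial in $G$, one can construct $M=\Theta(N\log G)$ rational pairs and a set $\Xi'\subseteq\Xi$ such that the following holds with probability at least $9/10$. We have $|\Xi'|\ge N/4$, and every integer vector $z$ supported in $\Xi'$ with at least $N/(4s)$ nonzero entries satisfies*
$$\|Az\|_1\gtrsim\frac{NG^{(m-1)/2}}{s\sqrt{\log G}}.$$

*Proof.* Choose the pairs independently and uniformly. For a real vector $z$, put $\hat z(x)=\sum_\xi z_\xi e^{-\mathrm ix\cdot\xi}$. Plancherel's identity in the variable $c_i$ gives
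$$\mathbb E(Az)_i^2\gtrsim\frac1G\int_\pi^{3\pi/2}|\hat\psi(\lambda)|^2\int_{[1,3]^m}|\hat z(\lambda v)|^2\,dv\,d\lambda\gtrsim\frac{\|z\|_2^2}{G}.$$
Here $\hat\psi$ is bounded away from zero on the range of integration, and $\lambda v$ covers a full period of $\hat z$. Since the first coordinate of $v_i$ is at least one, every row of $A$ has squared norm at most $2G^{m-1}$.

We use the matrix Chernoff bound [19] in the following form. Suppose independent positive semidefinite $N\times N$ matrices have norm at most $R$, and their sum has expectation at least $\mu I$. Then the sum is at least $\mu I/2$, except with probability $Ne^{-\mu/(8R)}$. For $M$ a sufficiently large multiple of $N\log G$, it follows that with probability $1-o(1)$,
$$\|Az\|_2^2\gtrsim(M/G)\|z\|_2^2\qquad\text{for all }z.\tag{16}$$
Rounding the pairs down to multiples of $G^{-3m}$ preserves (16), so they can be sampled with finite precision.

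Put $k=\lfloor\kappa_1N/(s\log G)\rfloor$ and $T=\kappa_2k\sqrt{M/G}$, for small constants $\kappa_1,\kappa_2>0$. Call an integer vector $z$ *bad* if $\|Az\|_1\le T$. For a bad vector, record the positions of the $k$ entries of $Az$ that are largest in absolute value, and their values rounded to multiples of $T/k$. There are $\exp(O(k\log G))$ records, and each determines $Az$ within Euclidean distance $2T/\sqrt k$.

By (16), two bad vectors with the same record satisfy $\|z-z'\|_2^2\le k$ when $\kappa_2$ is small. At most $(2N+1)^k$ integer vectors have squared norm at most $k$. So for small $\kappa_1$ there are at most $2^{N/(8s)}$ bad vectors.

Now include each $\xi$ in $\Xi'$ independently with probability $1/2$. A fixed vector with at least $N/(4s)$ nonzero entries is supported in $\Xi'$ with probability at most $2^{-N/(4s)}$. By the union bound, with probability $1-o(1)$ no such vector is both bad and supported in $\Xi'$. Also, $|\Xi'|\ge N/4$ with probability $1-o(1)$. □

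### 5.2 The instances

We start from a *partition instance*: items of positive integer sizes with total size $sB$, to be split into $s$ groups of size $B$ each. With numbers in unary this problem is NP-complete, since it contains 3-Partition [8]. Apply Lemma 6 with $G\ge s$.

A *core* consists of $M'=3M$ periods, indexed by $t=(i,e)$ with $1\le i\le M$ and $e\in\{-1,0,1\}$. Define
$$x_t=\frac1{8m}\Big(v_i,\,-\frac{c_i+e}{G}\Big)\in[-\tfrac12,\tfrac12]^K,\qquad q_\xi=(\xi/G,\,1).$$
Let $\lambda_{\xi t}=2$ if $q_\xi\cdot x_t<0$, and $\lambda_{\xi t}=1$ otherwise. Put $W_\xi=\sum_t\lambda_{\xi t}$ and $P_\xi=4M'+W_\xi\le6M'$.

For each $\xi\in\Xi'$ and each item, say of size $b$, create an order of *type* $\xi$ with
$$p_j=bP_\xi q_\xi,\qquad LB_j=1/P_\xi,\qquad UB_j=2/P_\xi,\qquad r_j=1,\qquad d_j=H.$$
Call $P_\xi y_{jt}$ the *level* of the order in period $t$. Levels lie in $[1,2]$ during execution and sum to $P_\xi$.

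The horizon contains $s$ *zones*. Each consists of a margin of $M'$ periods, a core, and a second margin of $M'$ periods. Consecutive zones are separated by a *gap* of $6M'$ periods. The capacity is $\sum_jp_j$ in the margins, zero in the gaps, and $B\sum_{\xi\in\Xi'}\lambda_{\xi t}q_\xi$ in core period $t$. Set $\sigma=1$. Then
$$u\le2sB,\qquad n\le sBN,\qquad H=\Theta(sN\log G).\tag{17}$$

**Proposition 2.** *The instance has $\mathrm{LP}=0$. If the partition exists, then $\mathrm{OPT}=0$. If it does not exist and the conclusion of Lemma 6 holds, then*
$$\mathrm{OPT}\gtrsim\frac{N^{1+\theta}}{s\sqrt{\log G}}.$$

*Proof.* An order of type $\xi$ can fill any one zone, with level $2$ in the margins and levels $\lambda_{\xi t}$ in the core. Giving each zone weight $1/s$ shows that $\mathrm{LP}=0$. If a partition exists, using it for every type gives a plan of cost zero.

Now consider any plan. An order lasts at most $6M'$ periods, so it meets at most one zone. Assign it to that zone, or to an arbitrary zone if it meets none. Let $z^h_\xi$ be the total item size of the type-$\xi$ orders assigned to zone $h$, minus $B$. Set $z^h_\xi=0$ for $\xi\notin\Xi'$. Then $\sum_hz^h=0$.

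Use price $0$ in the margins and the all-ones price $\mathbf 1$ in the gaps. In the core of zone $h$, use $\pi_{ht}=\frac12\mathbf 1+\epsilon_{ht}x_t$, where $\epsilon_{ht}\in\{0,1\}$ will be chosen later. We claim that an order of type $\xi$ and item size $b$ assigned to zone $h$ has priced load at least
$$b\sum_t\lambda_{\xi t}\,q_\xi\cdot\pi_{ht}.\tag{18}$$

Put $\alpha=\frac12q_\xi\cdot\mathbf 1$. Suppose first that the order does not cover the whole core. Then it misses one margin entirely, so its levels in the zone sum to at most $4M'$. Its levels in the gaps therefore sum to at least $W_\xi$. Since $q_\xi\cdot\pi_{ht}\le2\alpha$, the claim follows.

Suppose next that the order covers the core, with levels $l_t\in[1,2]$ there. Its levels outside the margins sum to at least $W_\xi$. Its priced load is therefore at least
$$b\Big(\alpha W_\xi+\sum_tl_t\,\epsilon_{ht}\,q_\xi\cdot x_t\Big).$$
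This expression is minimized by $l_t=\lambda_{\xi t}$, where it equals (18). The claim is proved.

The cost of the plan is at least its priced load minus the priced capacity. Sum (18) over all orders. The terms from $\frac12\mathbf 1$ cancel because $\sum_hz^h=0$. So the cost is at least $\sum_{h,t}\epsilon_{ht}f_h(t)$, where
$$f_h(t)=\sum_\xi z^h_\xi\,g(q_\xi\cdot x_t),\qquad g(x)=\min\{x,2x\}.$$
Choose $\epsilon_{ht}=1$ exactly when $f_h(t)>0$. Since $\sum_hf_h(t)=0$, the cost is at least $\sum_t|f_h(t)|$ for every $h$.

The function $g$ is positively homogeneous and satisfies $g(x+1)-2g(x)+g(x-1)=-\psi(x)$. Hence
$$f_h(i,-1)-2f_h(i,0)+f_h(i,1)=-\frac{(Az^h)_i}{8mG}.$$
The cost is therefore at least $\|Az^h\|_1/(16mG)$ for every $h$.

If no partition exists, every $\xi\in\Xi'$ has $z^h_\xi\ne0$ for some $h$. Some $z^h$ then has at least $N/(4s)$ nonzero entries, and Lemma 6 gives the bound. □

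### 5.3 Integrality gap and hardness

**Theorem 3.** *For every fixed $K\ge5$ there are instances with arbitrarily large $n$ and $H$ for which $\mathrm{LP}=0$ and*
$$\mathrm{OPT}\gtrsim\frac{\sigma uH\,(n+H)^{\theta_K}}{\log^2(n+H)}.$$

*Proof.* Take $s=2$, $B=1$ and a single item of size two, and fix an outcome for which the conclusion of Lemma 6 holds. Then $n=\Theta(N)$, $H=\Theta(N\log G)$ and $u\le4$. Apply Proposition 2, and use $\theta<1/2$. □

**Theorem 4.** *Fix $K\ge5$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in expected polynomial time finds, on every instance, a plan of expected cost*
$$\mathrm{OPT}+O\big(\sigma uH\,(n+H)^{\theta_K-\varepsilon}\big).$$
*This holds even if all orders have $r_j=1$ and $d_j=H$.*

*Proof.* We may assume that $\varepsilon<\theta$. Given a partition instance, take $G=(2sB)^C$ for a large integer constant $C$. The construction of Section 5.2 then has polynomial size. By (17), the permitted error is
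$$O\big((sB)^3N^{1+\theta-\varepsilon}\log^2G\big).$$
For large $C$, this is less than one hundredth of the lower bound in Proposition 2.

Run the algorithm, stop it after one hundred times its bound on the expected running time, and accept if it has returned a plan of cost below that lower bound. If a partition exists, then $\mathrm{OPT}=0$, and Markov's inequality shows that we accept with probability at least $0.98$. Otherwise we accept with probability at most $1/10$. This places an NP-complete problem in BPP. □

The same reduction applies to algorithms that only estimate $\mathrm{OPT}$. For $K\ge5$, therefore, no relaxation solvable in polynomial time has an additive gap with a smaller exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusions

For independent orders and a fixed number of resources, we have determined the exponent of the worst-case additive gap of the execution-interval relaxation. With at most four resources, the single-order cuts of [17] leave an average gap per period of $\sigma u$ times a polylogarithmic factor. With five or more, the gap per period can grow polynomially, with exponent $(K-4)/(2K-2)$. No further efficiently separable cuts can lower that exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

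We have not optimized the logarithmic factors or tested the algorithm computationally. The guarantee concerns total cost, and we do not know whether the same exponent bounds the excess load in every individual period. Precedence constraints between orders are not covered.

## References

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245, 1976.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

[4] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proceedings of SODA*, 2011.

[5] A. Cohen, C. Pohoata, and D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253, 2023.

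[6] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. arXiv:1409.2913, 2014.

[7] N. Gademann and M. Schutten. Linear-programming-based heuristics for project capacity planning. *IIE Transactions*, 37:153–165, 2005.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] L. Guth, N. Solomon, and H. Wang. Incidence estimates for well spaced tubes. *Geometric and Functional Analysis*, 29:1844–1863, 2019.

[10] E. Hans. *Resource loading by branch-and-price techniques*. PhD thesis, University of Twente, 2001.

[11] T. Kis. A branch-and-cut algorithm for scheduling of projects with variable-intensity activities. *Mathematical Programming*, 103:515–539, 2005.

[12] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

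[14] K. F. Roth. On a problem of Heilbronn, II. *Proceedings of the London Mathematical Society*, 25:193–212, 1972.

[15] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46:224–234, 2017.

[16] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

[17] G. Song, T. Kis, and R. Leus. Polyhedral results and branch-and-cut for the resource loading problem. Research report KBI_1908, KU Leuven, 2019.

[18] F. Talla Nobibon, R. Leus, K. Nip, and Z. Wang. Resource loading with time windows. *European Journal of Operational Research*, 244:404–416, 2015.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
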